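# An Operator Splitting-Based Newton Method with Quadratic Convergence on Every Symmetric, Exponential and Power Cone Program with a KKT Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a path-following Newton method, built on the Douglas-Rachford residual, for linear programs over products of symmetric, exponential and power cones. If the program has a KKT point, the method restarts finitely many times and then converges to such a point R-quadratically, or with any prescribed order. Slater's condition, strict complementarity, nondegeneracy and error bounds are not assumed. The number of projections per iteration can be fixed in terms of the cone and the order alone, although we do not compute this number. For almost every choice of an anchor point, one matrix factorization per iteration suffices.

The main idea is to replace the cone and its dual by subanalytic subcones that still contain a solution. Given projections onto such subcones, the same convergence holds for all cones definable in $\mathbb R_{\mathrm{an},\exp}$, with a data-dependent cost per iteration. The results are asymptotic and assume exact arithmetic. In contrast, on a program with two exponential cones, points near the central path converge at best sublinearly, even if the barrier parameter is squared at every step.

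**Keywords:** conic programming, Douglas-Rachford splitting, exponential cone, path-following, quadratic convergence

**Mathematics Subject Classification:** 49M15, 65K05, 90C25, 32B20

## 1 Introduction

Let $\mathcal A:\mathbb R^n\to\mathbb R^m$ be a surjective linear operator, and let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_p$ be a closed convex cone with dual $\mathcal K^*$. We study the pair

$$
\min_x\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\}\quad\text{(P)},\qquad
\max_{y,s}\{b^Ty:\ \mathcal A^*y+s=c,\ s\in\mathcal K^*\}\quad\text{(D)}.
$$

A *KKT pair* $(x,s)$ consists of a feasible point of (P) and a feasible slack of (D) with $\langle x,s\rangle=0$. Besides orthants, second order cones and semidefinite cones, modern solvers support the exponential and power cones

$$
\mathcal E=\operatorname{cl}\{a\in\mathbb R^3: a_2>0,\ a_3\ge a_2e^{a_1/a_2}\},\qquad
\mathcal P_\alpha=\{a\in\mathbb R^3: a_1,a_2\ge0,\ a_1^\alpha a_2^{1-\alpha}\ge|a_3|\},
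$$

where $\alpha\in(0,1)$ is real. We call $\mathcal K$ *standard* if each block is either semialgebraic or an invertible linear image of $\mathcal E$ or of some $\mathcal P_\alpha$. This class contains all symmetric cones and is closed under duality.

Nie, Ma, Wen and Zhang [17] apply Newton's method to a barrier-smoothed residual of Douglas-Rachford splitting (DRS). Their main results are global convergence under Slater's condition and local quadratic convergence when strict complementarity also holds. The local analysis rests on a Lipschitz error bound for the residual. For symmetric cones, Dai et al. [4] have since established polynomial complexity of a related smoothing Newton method.

Regularity assumptions are common in local analyses. Luo et al. [12] assume strict complementarity. Kanzow and Nagel [9] avoid it but require nondegeneracy, and Nesterov and Tunçel [16] use a sharpness condition. Another line of work changes the parameter of the central path. Stoer et al. [19] use $\sqrt\mu$ for degenerate linear complementarity problems. Basu and Mohammad-Nezhad [1] study the root $\mu^{1/\rho}$ in which the semidefinite central path becomes analytic. Mohammad-Nezhad et al. [13] use such ramification to study superlinear interior-point methods for semidefinite programs without strict complementarity.

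This last approach needs a path that is a power series in a root of $\mu$. The exponential cone does not have this property, and it does not admit Hölder error bounds in general [10]. Section 5 shows that a fast decrease of $\mu$ then says very little about the distance to a solution.

### 1.1 Contributions

1. **Exact inner models.** We write the optimality conditions as a conic feasibility problem and shrink $\mathcal K$ and $\mathcal K^*$ to subanalytic subcones. Every solution of the smaller problem is an exact KKT pair. For standard cones, we construct such subcones explicitly from DRS iterates and show that they eventually contain a solution. To our knowledge, this reduction is new.

2. **Convergence analysis.** For standard cones, we obtain the conclusions of [17, Theorems 3, 6 and 7] for a new algorithm, assuming only that a KKT pair exists. The order two can be replaced by any integer $r\ge2$, and no barrier is needed. Given projection oracles for the subcones, the result extends to all cones definable with exponentials, logarithms and restricted analytic functions.

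3. **A separation from the central path.** On a chain of $d$ exponential cones, the central path of every logarithmically homogeneous self-concordant barrier converges no faster than the reciprocal of a $d$-fold iterated logarithm. The case $d=1$ shows that the error bound in [17, Proposition 5] can fail under strict complementarity as defined there.

The remaining ingredients are known. We use the regularized path of Browder [3] and the semismoothness theorem of Bolte et al. [2]. Interpolation in a root of the path parameter goes back to the power series endgame of Morgan et al. [14].

An iteration of our method needs many more residual evaluations and back-substitutions than an iteration of [17]. We also give no bound on the work done before the last restart.

### 1.2 Organization

Section 2 constructs the inner models and the algorithm. Sections 3 and 4 treat global and local convergence. Section 5 examines the central path for exponential cones, and Section 6 concludes.

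### 1.3 Notation

We write $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$ and $N(u,\delta)$ for the open ball. The Clarke generalized Jacobian of $F$ is $\partial F$, and $\mathcal A^\dagger=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$. Norms are Euclidean or spectral.

*Subanalytic* always means globally subanalytic. These sets are generated from semialgebraic sets, and from graphs over $[-1,1]^d$ of functions analytic near that cube, by finite unions, complements, products and projections. A mapping is subanalytic if its graph is. Any set described by a first-order formula in subanalytic sets is therefore subanalytic. Adding the graph of $\exp$ on $\mathbb R$ to the generators gives the sets *definable in* $\mathbb R_{\mathrm{an},\exp}$.

## 2 A path-following algorithm based on inner models

### 2.1 Operator splitting for the optimality conditions

Our only assumption on the data is the following.

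**Assumption 1** *Problems* (P) *and* (D) *have a KKT pair.*

For $z\in\mathbb R^n$, put $x=\Pi_{\mathcal K}(z)$ and $s=x-z\in\mathcal K^*$. The DRS residual of [17], with unit step, is

$$
\bar F(z)=\mathcal A^\dagger(\mathcal Ax-b)-(\mathcal I-\mathcal A^\dagger\mathcal A)(s-c).\tag{1}
$$

Its set of roots is $\Omega_0=\{x-s:(x,s)\text{ is a KKT pair}\}$. Under Assumption 1, the iteration $z\leftarrow z-\bar F(z)$ converges from any start to a point of $\Omega_0$ [7]. The associated pairs $(x,s)$ therefore converge to a KKT pair.

Define the affine set

$$
\mathcal V=\{(x,s):\ \mathcal Ax=b,\ \ s-c\in\operatorname{Range}\mathcal A^*,\ \ \langle c,x\rangle+\langle\mathcal A^\dagger b,s-c\rangle=0\}.
$$

The first two conditions give $\langle x-\mathcal A^\dagger b,s-c\rangle=0$, so the third says that $\langle x,s\rangle=0$. Hence the KKT pairs are the points of $\mathcal V\cap(\mathcal K\times\mathcal K^*)$.

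For a closed convex cone $\mathcal C\subseteq\mathbb R^{2n}$, the DRS residual for finding a point of $\mathcal V\cap\mathcal C$ is

$$
F(u)=\Pi_{\mathcal C}(u)-\Pi_{\mathcal V}(2\Pi_{\mathcal C}(u)-u).\tag{2}
$$

**Lemma 1** *The mapping $F$ is monotone, and both $F$ and $\mathcal I-F$ are nonexpansive. Every point of $\mathcal V\cap\mathcal C$ is a root of $F$. If $\mathcal C\subseteq\mathcal K\times\mathcal K^*$ and $F(u)=0$, then $\Pi_{\mathcal C}(u)$ is a KKT pair.*

*Proof* We have $F=\frac12(\mathcal I-S)$, where $S=(2\Pi_{\mathcal V}-\mathcal I)\circ(2\Pi_{\mathcal C}-\mathcal I)$ is nonexpansive. This gives the first claim. The second follows by substitution in (2). Finally, $F(u)=0$ implies $\Pi_{\mathcal C}(u)\in\mathcal V\cap\mathcal C$. ∎

The primal and dual parts of $\mathcal C$ need not be dual to each other. We may therefore shrink both without creating false solutions.

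### 2.2 Subanalytic inner models

**Definition 1** An *inner model* is a closed convex subanalytic cone $\mathcal C\subseteq\mathcal K\times\mathcal K^*$. It is *exact* if it contains a KKT pair. A *family* is a collection $\{\mathcal C^\omega\}$ of closed convex cones, indexed by finitely many real parameters, such that $\{(\omega,w):w\in\mathcal C^\omega\}$ is subanalytic.

A single inner model is itself a family.

**Assumption 2** *Inner models $\mathcal C_1,\mathcal C_2,\dots$ are given, and at least one is exact. For each of them we can evaluate the projection and an element of its generalized Jacobian.*

The algorithm does not need to know which models are exact. We now show how Assumption 2 can be met whenever Assumption 1 holds.

For $\tau\in\mathbb R$, define the *windows* of $\mathcal E$ and $\mathcal P_\alpha$ as the closed convex cones

$$
\begin{aligned}
\mathcal W_\tau&=\operatorname{cone}\big(\{(t,1,e^t):|t-\tau|\le1\}\cup\{(-1,0,0),(0,0,1)\}\big)\subseteq\mathcal E,\\
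\mathcal W_\tau&=\operatorname{cone}\big(\{(e^t,1,\pm e^{\alpha t}):|t-\tau|\le1\}\cup\{(1,0,0),(0,1,0)\}\big)\subseteq\mathcal P_\alpha .
\end{aligned}
$$

For $a\in\mathcal E$ with $a_2>0$, put $\tau(a)=a_1/a_2$. For $a\in\mathcal P_\alpha$ with $a_1a_2>0$, put $\tau(a)=\log(a_1/a_2)$. At all other points, put $\tau(a)=0$. We transport these definitions to linear images of the two cones.

Let $\mathcal K$ be standard and $w\in\mathcal K\times\mathcal K^*$. We form $\mathcal C(w)$ from $\mathcal K\times\mathcal K^*$ by keeping the semialgebraic blocks and replacing every other block by $\mathcal W_{\tau(a)}$, where $a$ is the corresponding block of $w$.

**Proposition 1** *Let $\mathcal K$ be standard. All the cones $\mathcal C(w)$ are inner models, and they belong to one family that depends only on $\mathcal K$. If Assumption 1 holds and $w^1,w^2,\dots$ are the pairs generated by DRS on (1) from any start, then $\mathcal C_i=\mathcal C(w^i)$ is exact for all large $i$.*

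*Proof* The generators of $\mathcal W_0$ involve analytic functions on $[-1,1]$ only. By Carathéodory's theorem, $\mathcal W_0$ is subanalytic. Moreover $\mathcal W_\tau=T_\tau\mathcal W_0$, where

$$
T_\tau a=(a_1+\tau a_2,\ a_2,\ e^\tau a_3)\ \text{ for }\mathcal E,\qquad
T_\tau a=(e^\tau a_1,\ a_2,\ e^{\alpha\tau}a_3)\ \text{ for }\mathcal P_\alpha .
$$

The cones $T\mathcal W_0$, with $T$ ranging over all invertible $3\times3$ matrices, form a family. Taking products over the blocks proves the first claim.

The pairs $w^i$ converge to a KKT pair. It therefore suffices to show that $a^i\to a$ within a block implies $a\in\mathcal W_{\tau(a^i)}$ for large $i$.

If $a\in\mathcal E$ has $a_2=0$, then $a_1\le0\le a_3$. If $a\in\mathcal P_\alpha$ has $a_1a_2=0$, then $a_3=0$. In both cases $a$ lies in every window.

Otherwise $\tau(a^i)\to t:=\tau(a)$. For $\mathcal E$, the point $a$ is a nonnegative combination of $(t,1,e^t)$ and $(0,0,1)$. For $\mathcal P_\alpha$, it is a nonnegative combination of $(e^t,1,\pm e^{\alpha t})$. Thus $a\in\mathcal W_{\tau(a^i)}$ as soon as $|\tau(a^i)-t|\le1$. ∎

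The boundary of a window consists of at most four planar sectors and the rays through one or two arcs. Projection onto it reduces to planar projections and a scalar search along each arc, much as for $\mathcal E$ itself [8].

Exact models exist for many other cones.

**Proposition 2** *Suppose $\mathcal K\times\mathcal K^*$ is a countable union of real-analytic submanifolds. Then it is the union of an increasing sequence of inner models. In particular, for all data satisfying Assumption 1, these models are eventually exact. The hypothesis holds whenever $\mathcal K$ is definable in $\mathbb R_{\mathrm{an},\exp}$.*

*Proof* An analytic submanifold is a countable union of images of a closed cube under maps analytic near the cube. Hence $\mathcal K\times\mathcal K^*=\bigcup_iE_i$ with each $E_i$ subanalytic. Let $\mathcal C_i$ be the closed convex cone generated by $E_1\cup\dots\cup E_i$. It is subanalytic by Carathéodory's theorem, and $E_i\subseteq\mathcal C_i\subseteq\mathcal K\times\mathcal K^*$.

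If $\mathcal K$ is definable in $\mathbb R_{\mathrm{an},\exp}$, then so is $\mathcal K\times\mathcal K^*$. Every such set is a finite union of analytic submanifolds, by the analytic cell decomposition theorem of [5]. ∎

**Remark 1** *Proposition 2 covers the log-determinant, von Neumann entropy and quantum relative entropy cones. For these cones we treat projection onto the models as an oracle and make no claim about its cost.*

### 2.3 A regularized solution path

Fix $\mathcal C$ and an *anchor* $u^0\in\mathbb R^{2n}$. For $\mu>0$, let

$$
G_\mu(u)=F(u)+\mu(u-u^0).
$$

The roots of $G_\mu$ are the fixed points of the damped DRS iteration

$$
u\leftarrow\frac{u-F(u)+\mu u^0}{1+\mu}.\tag{3}
$$

By Lemma 1, this is a contraction. Hence $G_\mu$ has a unique root $u(\mu)$, and (3) converges to it.

**Lemma 2** *For all $u$, all $V\in\partial F(u)$ and all $\mu>0$,*

$$
\|u-u(\mu)\|\le\|G_\mu(u)\|/\mu,\qquad\|(V+\mu\mathcal I)^{-1}\|\le1/\mu .\tag{4}
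$$

*If $F$ has a root $\bar u$ and $R=\|\bar u-u^0\|$, then for all $\lambda,\mu>0$,*

$$
\|u(\mu)-u^0\|\le R,\qquad\|u(\lambda)-u(\mu)\|\le R|\lambda-\mu|/\mu .\tag{5}
$$

*Proof* Monotonicity of $F$ makes $G_\mu$ strongly monotone with modulus $\mu$. It also gives $\langle Vh,h\rangle\ge0$ for all $h$. This proves (4).

Next, $\langle F(u(\mu)),u(\mu)-\bar u\rangle\ge0$ gives $\langle u(\mu)-u^0,u(\mu)-\bar u\rangle\le0$, which implies the first bound in (5). The second follows from (4) and $G_\mu(u(\lambda))=(\mu-\lambda)(u(\lambda)-u^0)$. ∎

### 2.4 Higher-order approximation of the path

Fix the desired order, an integer $r\ge2$. An iteration also depends on a positive integer $\ell$, called the *level*. Put

$$
q=\ell(r\ell+1),\qquad\kappa=(\ell+2)q .
$$

Given $\mu$ and an approximation $v$ of $u(\mu)$, we sample the path at the nodes

$$
\lambda_a=\mu(1+a\mu^\ell),\qquad a=1,\dots,q.
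$$

The sample $u_a$ is obtained by starting from $v$ and performing $\kappa$ steps

$$
u\leftarrow u-(V+\mu\mathcal I)^{-1}G_{\lambda_a}(u).\tag{6}
$$

We consider two choices of $V$.

- **Newton rule.** Each step uses some $V\in\partial F(u)$ at the current point.
- **Chord rule.** One $V\in\partial F(v)$ is used for all steps and all nodes, so only one matrix is factorized.

Let $P$ be the vector polynomial of degree less than $q$ with $P(\lambda_a^{1/\ell})=u_a$ for all $a$. Applying this construction at $(v^k,\mu_k)$, we set

$$
\mu_{k+1}=\mu_k^r,\qquad v^{k+1}=P(\mu_{k+1}^{1/\ell}),\qquad\hat u^{k+1}=P(0).\tag{7}
$$

Here $v^{k+1}$ predicts the next point of the path, while $\hat u^{k+1}$ estimates its limit.

### 2.5 A restart strategy

An iteration is accepted if

$$
\|F(\hat u^{k+1})\|\le\mu_{k+1}\qquad\text{and, when }k\ge1,\qquad\|\hat u^{k+1}-\hat u^k\|\le\mu_k .\tag{8}
$$

Otherwise we restart. Models and levels are drawn from a *schedule* $(i_j,\ell_j)_{j\ge1}$. A schedule is *full* if every pair of positive integers occurs in it infinitely often.

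**Algorithm 1**

**Require:** an order $r\ge2$, an anchor $u^0$, inner models $\mathcal C_i$, and a schedule.

For cycles $j=1,2,\dots$:

1. Set $\mathcal C=\mathcal C_{i_j}$, $\ell=\ell_j$, $\mu_0=1/(j+1)$ and $k=0$.
2. Run (3) from $u^0$ with $\mu=\mu_0$ until it gives a point $v^0$ with $\|G_{\mu_0}(v^0)\|\le\mu_0^{\ell+1}$.
3. Compute the samples by (6), and then $\mu_{k+1},v^{k+1},\hat u^{k+1}$ by (7).
4. If (8) fails, end this cycle and begin the next.
5. Output $(x^{k+1},s^{k+1})=\Pi_{\mathcal C}(\hat u^{k+1})$ and $z^{k+1}=x^{k+1}-s^{k+1}$. Increase $k$ by one and return to step 3.

## 3 Global convergence analysis

Step 2 terminates because (3) converges, and the matrices in (6) are invertible by (4). Thus the algorithm is well defined, even for models that are not exact.

**Definition 2** A pair $(i,\ell)$ is *stable* if there is $\bar\mu>0$ such that no cycle with model $\mathcal C_i$, level $\ell$ and $\mu_0\le\bar\mu$ ever fails (8).

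**Theorem 3 (Global convergence)** *Suppose a stable pair occurs infinitely often in the schedule. Then Algorithm 1 has a last cycle. In that cycle, $(x^k,s^k)$ converges to a KKT pair $(x^*,s^*)$. With $z^*=x^*-s^*\in\Omega_0$, we have for all $k\ge1$*

$$
\|(x^k,s^k)-(x^*,s^*)\|\le2\mu_k,\qquad\|z^k-z^*\|\le3\mu_k,\qquad\mu_k\le2^{-r^k},\tag{9}
$$

*and*

$$
\|z^{k+1}-z^*\|+\mu_{k+1}\le4\big(\operatorname{dist}(z^k,\Omega_0)+\mu_k\big)^r .\tag{10}
$$

*Proof* If every cycle ended, the stable pair would eventually be used with $1/(j+1)\le\bar\mu$. That cycle could not end, a contradiction. So some cycle passes (8) forever.

In this cycle, $\mu_k=\mu_0^{r^k}\le2^{-r^k}$ and $\mu_{k+1}\le\mu_k/2$. By the second test in (8), $\hat u^k$ converges to a point $\hat u$ with $\|\hat u^k-\hat u\|\le2\mu_k$. The first test gives $F(\hat u)=0$. By Lemma 1, $(x^*,s^*)=\Pi_{\mathcal C}(\hat u)$ is a KKT pair.

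Since $\Pi_{\mathcal C}$ is nonexpansive and $2\sqrt2<3$, we obtain (9). The left side of (10) is then at most $4\mu_{k+1}=4\mu_k^r$. ∎

For $r=2$, inequality (10) gives the estimate of [17, Theorem 6] with an absolute constant. It remains to prove that stable pairs exist.

## 4 Local convergence analysis

### 4.1 The path near its limit

We use three published facts.

**(S1)** A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. A subanalytic mapping on $\mathbb R^d$ is $C^1$ near every point outside a Lebesgue null set [6].

**(S2)** Let $f(\pi,\mu)$ be a subanalytic function on $\Lambda\times(0,1)$. There are integers $\rho,N\ge1$ with the following properties for every $\pi$ such that $f(\pi,\cdot)$ is bounded. For small $t>0$, the function $t\mapsto f(\pi,t^\rho)$ agrees with a function analytic at $0$. If $f(\pi,\mu)>0$ for all small $\mu$, then $f(\pi,\mu)\ge\mu^N$ for all small $\mu$. How small $t$ and $\mu$ must be may depend on $\pi$.

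This is Puiseux's theorem with parameters [18]. It can be read off from the subanalytic preparation theorem [11], in which only finitely many rational exponents occur.

**(S3)** A locally Lipschitz subanalytic mapping $F$ is semismooth [2]. In particular, for each $u$,

$$
\sup_{V\in\partial F(u+h)}\|F(u+h)-F(u)-Vh\|=o(\|h\|)\qquad(h\to0).
$$

For an inner model, the projection and hence $F$ are subanalytic. Let $\Sigma$ be the set of points near which $F$ is not $C^1$. It is closed, subanalytic and null. We call the anchor $u^0$ *regular* if $u(\mu)\notin\Sigma$ for all small $\mu>0$. The limit of the path may still lie in $\Sigma$.

**Lemma 3** *For fixed data and a fixed inner model, almost every anchor is regular.*

*Proof* The set $B=\{(u^0,\mu):\mu>0,\ u(\mu)\in\Sigma\}$ is subanalytic. Its section at a fixed $\mu$ is $\{u+F(u)/\mu:u\in\Sigma\}$, a Lipschitz image of a null set. By Fubini's theorem, the section of $B$ at almost every $u^0$ is a null subset of $\mathbb R$. By (S1), such a section is finite. ∎

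**Lemma 4** *For every family there are integers $\rho,N\ge1$ with the following properties, for all data, every exact model in the family and every anchor.*

*(i) If $\ell$ is a multiple of $\rho$, then $u(t^\ell)=\varphi(t)$ for small $t>0$, where $\varphi$ is analytic at $0$. Moreover $F(\varphi(0))=0$.*

*(ii) For all small $\mu$, all $u\in N(u(\mu),\mu^N)$ and all $V\in\partial F(u)$,*

$$
\|F(u)-F(u(\mu))-V(u-u(\mu))\|\le\tfrac18\mu^2\|u-u(\mu)\|.\tag{11}
$$

*(iii) If the anchor is regular, then for all small $\mu$ the mapping $F$ is $C^1$ on $N(u(\mu),\mu^N)$, and any two points $u,u'$ of this ball satisfy*

$$
\|F'(u)-F'(u')\|\le\tfrac12\mu^2 .\tag{12}
$$

*Proof* Write $\Pi_{\mathcal V}(w)=Qw+e$, where $Q$ is an orthogonal projector and $Qe=0$. We use $\pi=(\omega,Q,e,u^0)$ as the parameter, where $\omega$ indexes the family. The projection onto $\mathcal C^\omega$, the mapping $F$ and the root $u(\mu)$ have first-order descriptions in terms of $\pi$. The same is true of the graph of $\partial F$, by Carathéodory's theorem. All these objects are therefore subanalytic jointly with $\pi$.

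(i) For an exact model, $F$ has a root, so the path is bounded by (5). Apply (S2) to its coordinates and let $\rho$ be a common multiple of the resulting integers. The limit $\varphi(0)$ is a root because $\|F(u(\mu))\|\le\mu R$.

(ii) Let $\delta_1(\pi,\mu)$ be the supremum of those $\delta\in[0,1]$ for which (11) holds for all $u\in N(u(\mu),\delta)$ and all $V\in\partial F(u)$. This function is bounded and subanalytic. It is positive by (S3), applied at $u(\mu)$. By (S2), $\delta_1(\pi,\mu)\ge\mu^N$ for small $\mu$, with $N$ independent of $\pi$.

(iii) Let $\delta_2(\pi,\mu)$ be the supremum of those $\delta\in[0,1]$ for which $F$ is $C^1$ and satisfies (12) on $N(u(\mu),\delta)$. This function is bounded and subanalytic, and it is positive whenever $u(\mu)\notin\Sigma$. Apply (S2) again and take the larger of the two exponents $N$. ∎

### 4.2 Local convergence of order $r$

Fix an exact model, and take $\rho,N$ from Lemma 4 for a family containing it. Fix a level $\ell>N$ that is a multiple of $\rho$, and note that $\ell\ge2$. When the chord rule is used, assume also that the anchor is regular. In the next two lemmas, the threshold for $\mu$ may depend on all these choices and on $r$, but not on $v$.

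**Lemma 5** *For all small $\mu$, the inequality $\|v-u(\mu)\|\le\mu^\ell$ implies*

$$
\|u_a-u(\lambda_a)\|\le\mu^\kappa,\qquad a=1,\dots,q.
$$

*Proof* Take $\mu\le\frac12$ so small that the relevant part of Lemma 4 applies on $(0,2\mu]$ and

$$
q\mu^{\ell-1}\le\tfrac12,\qquad(1+2qR)\mu^\ell<\mu^N .
$$

Then $0<\lambda_a-\mu\le\mu^2/2$. By (5), $\|u(\lambda_a)-u(\mu)\|\le qR\mu^\ell$. Thus the error $h=u-u(\lambda_a)$ initially satisfies

$$
\|h\|\le(1+qR)\mu^\ell<1.\tag{13}
$$

One step of (6) replaces $h$ by

$$
h^+=(V+\mu\mathcal I)^{-1}\big[E-(\lambda_a-\mu)h\big],\qquad E=Vh-F(u)+F(u(\lambda_a)).
$$

We claim that (13) implies $\|E\|\le\frac12\mu^2\|h\|$.

For the Newton rule, we have $\|h\|<\mu^N\le\lambda_a^N$. The claim follows from (11) at $\lambda_a\le2\mu$.

For the chord rule, the points $v$, $u$ and $u(\lambda_a)$ all lie in $N(u(\mu),\mu^N)$. Hence $V=F'(v)$. The claim follows by integrating $F'$ along the segment from $u(\lambda_a)$ to $u$ and using (12).

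Together with (4), the claim gives $\|h^+\|\le\mu\|h\|$. Thus (13) is preserved, and $\kappa$ steps reduce the error to at most $\mu^\kappa$. ∎

**Lemma 6** *For all small $\mu$, the inequality $\|v-u(\mu)\|\le\mu^\ell$ implies*

$$
\|P(t)-\varphi(t)\|\le\mu^{r\ell},\qquad0\le t\le\mu^{1/\ell}.\tag{14}
$$

*Proof* For small $\mu$, the point $t$ and the nodes $t_a=\lambda_a^{1/\ell}$ lie in $[0,(2\mu)^{1/\ell}]\subseteq[0,1]$. Let $\tilde P$ be the polynomial of degree less than $q$ that interpolates the exact values $\varphi(t_a)=u(\lambda_a)$.

The $q$-th derivative of $\varphi$ is bounded near $0$. The interpolation remainder formula, applied to each coordinate, gives

$$
\|\tilde P(t)-\varphi(t)\|\le C\prod_{a=1}^q|t-t_a|\le C(2\mu)^{q/\ell}=C(2\mu)^{r\ell+1},
$$

with $C$ independent of $\mu$.

The derivative of $\lambda^{1/\ell}$ is at least $1/\ell$ on $(0,1]$. Distinct nodes $t_a$ are therefore at least $\mu^{\ell+1}/\ell$ apart. It follows that each Lagrange basis polynomial has absolute value at most $(\ell\mu^{-\ell-1})^q$ at $t$. By Lemma 5,

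$$
\|P(t)-\tilde P(t)\|\le q\,\ell^q\mu^{\kappa-(\ell+1)q}=q\,\ell^q\mu^q\le q\,\ell^q\mu^{r\ell+1}.
$$

The sum of the two errors is $O(\mu^{r\ell+1})$, which proves (14) for small $\mu$. ∎

**Proposition 4** *Under the conditions of this subsection, the chosen model and level form a stable pair.*

*Proof* Choose $\bar\mu\le\frac12$ such that Lemma 6 holds for all $\mu\le\bar\mu$, and let $\mu_0\le\bar\mu$. Put $u^*=\varphi(0)$.

Step 2 of the algorithm and (4) give $\|v^0-u(\mu_0)\|\le\mu_0^\ell$. Suppose that $\|v^k-u(\mu_k)\|\le\mu_k^\ell$. Evaluating (14) at $t=\mu_{k+1}^{1/\ell}$ and at $t=0$ gives

$$
\|v^{k+1}-u(\mu_{k+1})\|\le\mu_{k+1}^\ell,\qquad\|\hat u^{k+1}-u^*\|\le\mu_{k+1}^\ell .
$$

By induction, these bounds hold for all $k\ge0$. Since $F(u^*)=0$ and $F$ is nonexpansive, the first test in (8) holds. For $k\ge1$,

$$
\|\hat u^{k+1}-\hat u^k\|\le\mu_{k+1}^\ell+\mu_k^\ell\le2\mu_k^2\le\mu_k,
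$$

so the second test holds as well. ∎

We can now state the main results.

**Theorem 5** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with a full schedule. Use either the Newton rule with any anchor, or the chord rule with an anchor outside a null set determined by the data and the models.*

*Then the algorithm restarts finitely many times, and its last cycle converges to a KKT pair with the estimates (9) and (10). Every iteration of that cycle uses the same number $q\kappa+1$ of evaluations of $F$. Under the chord rule, it factorizes one matrix.*

*Proof* Choose an exact model and apply Lemma 4 to the family consisting of this model alone. Take a multiple $\ell>N$ of $\rho$. For the chord rule, exclude the null set of Lemma 3. Proposition 4 gives a stable pair, and a full schedule contains it infinitely often. Theorem 3 now applies. The operation counts follow from (6) and (8). ∎

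By Proposition 2, Theorem 5 covers every program with a KKT pair over a cone definable in $\mathbb R_{\mathrm{an},\exp}$, given the projection oracles. The level of the last cycle may depend on the data. For standard cones this dependence can be removed.

**Theorem 6** *For every standard cone $\mathcal K$ there is a level $\ell_{\mathcal K}$ with the following property. Let $(\mathcal A,b,c)$ be any data with a KKT pair, let $r\ge2$, and take the models of Proposition 1. Then the conclusions of Theorem 5 hold for every schedule in which $\ell_j=\ell_{\mathcal K}$ for all $j$ and every model index occurs infinitely often.*

*In particular, the number of projections and linear solves per iteration depends only on $\mathcal K$ and $r$.*

*Proof* By Proposition 1, all the models lie in one family determined by $\mathcal K$, and at least one of them is exact. Take $\rho,N$ from Lemma 4 for this family and set $\ell_{\mathcal K}=\rho(N+1)$. Lemma 3, Proposition 4 and Theorem 3 apply as before. ∎

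**Remark 2** *By (9), the last cycle reaches $\|z^k-z^*\|\le\varepsilon<1$ within $\lceil\log_r\log_2(3/\varepsilon)\rceil$ iterations. The work done before it is finite and independent of $\varepsilon$. We do not compute $\ell_{\mathcal K}$, and a full schedule does not require its value.*

## 5 The central path for exponential cones

We now show why the inner models matter. For $d\ge1$, consider

$$
\min\ \zeta_1\quad\text{s.t.}\quad(\xi_j,\eta_j,\zeta_j)\in\mathcal E,\ \ \xi_j=-1\ \ (j\le d),\qquad\zeta_{j+1}=\eta_j\ \ (j<d).\tag{15}
$$

In $\mathcal E$, the equality $\zeta_j=0$ forces $\eta_j=0$. Hence the unique solution $x^*$ has all blocks equal to $(-1,0,0)$, and $(x^*,c)$ is a KKT pair.

The point with all $\eta_j=\zeta_j=1$ is strictly feasible. The dual is strictly feasible too. Otherwise, separation would give a nonzero $h\in\mathcal K\cap\ker\mathcal A$ with $\langle c,h\rangle\le0$, contradicting the uniqueness of $x^*$.

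Let $g$ be any $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K=\mathcal E^d$. Write $\|\cdot\|_x$ for its local norm and $x(\mu)$ for the central path. Put $L_0=1/\mu$ and $L_j=\log L_{j-1}$, where $\mu$ is small enough that $L_d\ge1$.

**Proposition 7** *If $\|x-x(\mu)\|_{x(\mu)}\le\frac12$, then*

$$
\|x-x^*\|\ge\frac1{2(\nu+1)L_d}.
$$

*Proof* Let $x'$ have blocks $(-1,1/L_j,1/L_{j-1})$. It is feasible because $L_j^{-1}e^{-L_j}\le1/L_{j-1}$, and its objective value is $\mu$. The dual slack $s(\mu)=-\mu\nabla g(x(\mu))$ satisfies

$$
\langle s(\mu),x'\rangle=\nu\mu+\langle c,x'-x(\mu)\rangle\le(\nu+1)\mu .
$$

At any interior point $w$, we have $\|h\|_w\le\langle-\nabla g(w),h\rangle$ for $h\in\mathcal K$, and the closed local unit ball about $w$ lies in $\mathcal K$ [15]. The first fact gives $\|x'\|_{x(\mu)}\le\nu+1$. The second then gives $x-x'/(2\nu+2)\in\mathcal K$. The coordinate $\eta_d$ is nonnegative on $\mathcal K$ and vanishes at $x^*$, which proves the bound. ∎

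Take $d=2$ and any method whose iterates stay in this neighborhood, with $\mu_k\to0$ and $\mu_{k+1}\ge\mu_k^r$. Then $L_2=O(k)$, so the error is at least a constant multiple of $1/k$. On the same problem, Algorithm 1 satisfies (9) in its last cycle. The reason is that every window satisfies a linear inequality $\zeta\ge e^{\tau-1}\eta$. This removes the flat contact at $x^*$ while keeping $x^*$ feasible.

**Remark 3** *For $d=1$, the residual (1) has no Hölder error bound near its unique root $z^*=x^*-c$. To see this, put $z=x'-c$, $x=\Pi_{\mathcal K}(z)$ and $s=x-z$. Then $x-x'=s-c$, and (1) gives*

$$
\|\bar F(z)\|^2=\langle x-x',s-c\rangle\le\langle x',c\rangle=\mu .
$$

*On the other hand, $z\to z^*$ as $\mu\to0$, and $\|z-z^*\|\ge1/\log(1/\mu)$.*

*Exchanging the primal and dual problems replaces $\bar F(z)$ by $-\bar F(-z)$ and gives*

$$
\min\{-s_1:\ s_2=0,\ s_3=1,\ s\in\mathcal E^*\}.
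$$

*At the solution $(0,0,1)$, the subdifferential of the objective plus the constraint indicators is $\{a:a_1\ge-1\}$, which contains $0$ in its interior. This program satisfies Slater's condition and strict complementarity in the sense of [17, Definition 2]. These conditions therefore do not imply the error bound of [17, Proposition 5] for general cones.*

## 6 Conclusions

For products of symmetric, exponential and power cones, the existence of a KKT pair suffices for a Douglas-Rachford Newton method to converge globally and with any prescribed order. The work per iteration can be fixed by the cone and the order. Subanalytic inner models restore the fractional power expansion that the central path lacks, and they introduce no approximation error. Given projections onto the models, convergence of the same order holds for all cones definable in $\mathbb R_{\mathrm{an},\exp}$.

The analysis is asymptotic, and the closely spaced nodes would require high precision in an implementation. Explicit bounds on $\ell_{\mathcal K}$ and on the work before the last restart remain open.
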